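# A UNIFORM LOGARITHMIC ITERATION BOUND FOR AN INTERIOR-POINT PENALTY METHOD ON SUBANALYTIC FAMILIES OF MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We analyze a randomized interior-point penalty method for mathematical programs with equilibrium constraints. The objective is assumed bounded below, the infeasibility coercive, and the Hessians locally Lipschitz. No constraint qualification or second-order condition is imposed. For a large enough initial penalty, every limit point is a first-order point for the infeasibility or a feasible, asymptotically M-stationary point. Suppose the problem ranges over a subanalytic family satisfying these assumptions uniformly, and the starting point over a bounded set. Then the stationarity residual falls to $\varepsilon$ in $O(\log(1/\varepsilon))$ expected iterations, or $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ expected Newton steps, with one constant for the whole family. On some such families the iteration bound is optimal among methods that inspect a bounded number of $\varepsilon$-balls per iteration.

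## 1. INTRODUCTION

Equilibrium conditions enter an optimization model whenever a decision has to anticipate the response of a market, a game or a mechanical system. The result is a *mathematical program with equilibrium constraints* (MPEC). Such problems are often degenerate and may be infeasible, so one wants methods whose guarantees survive both difficulties. Sen and Shanno [23] study an interior-point penalty method (IPPM) from this point of view. Their main result, Theorem 1 of [23], says that if the method does not approach a solution, then it comes arbitrarily close to a first-order point for the $\ell_\infty$ infeasibility $\nu$. It assumes linear independence, strict complementarity and second-order sufficiency at the solutions of the subproblems. It also requires very small increases of the penalty, and it gives no bound on the work.

Much has since been learned about feasible limit points. Under MPEC-LICQ, interior penalty methods reach C-stationary points [15], and second-order information gives stronger conclusions for elastic-mode and relaxation methods [2, 22]. Augmented Lagrangian methods reach M-stationary points under weak qualifications [12, 24], and [24] includes a complexity analysis. The combinatorial method of [18] reaches B-stationary points under MPEC-MFCQ.

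Less is known about the work. In the absence of regularity, the worst-case bounds we know of for nonconvex Newton-type methods are powers of $1/\varepsilon$. An example is the $O(\varepsilon^{-7/4})$ bound of [11] for a barrier method. For general smooth data a power is unavoidable [5]. For a single subanalytic problem the Łojasiewicz inequality gives asymptotic rates, which are sublinear at sufficiently degenerate points [20]. Barrier paths of such a problem become analytic after a change of parameter [3], and endgames use expansions of this kind to approach singular roots quickly [13, 17]. These results describe the final approach to one limit point of one problem. They do not bound the work over a class of problems, whose members may be arbitrarily close to degenerate ones. For polynomials given by their coefficients, elimination does give uniform bounds, even doubly logarithmic in $1/\varepsilon$ [21]. It does not apply to piecewise analytic data known only through evaluations.

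We strengthen the theorem of [23] in two steps, using a modified IPPM. Theorem 1 removes the nondegeneracy assumptions and allows the penalty, once large enough, to be squared at every update. Theorem 2 is the main result. It shows that on a subanalytic family of problems, with uniform bounds on the data and the starting point, accuracy $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ expected iterations. This is the dependence on $\varepsilon$ familiar from convex interior-point methods. Here it holds with a single constant for all members of the family, whether nonconvex, degenerate or infeasible, and the method uses only function values, gradients and Hessians. Theorem 3 gives a matching lower bound, so no superlinear rate can hold uniformly on all such families.

Several ingredients are borrowed. Following curves of partial critical points, with a recursion on slices, is the idea behind Canny's roadmaps [4], and a related scheme for min-max problems appears in [7]. The random perturbation comes from probability-one homotopies [6]. The estimates for nearly critical values follow Yomdin [25] and Kurdyka [14]. Covering a curve by logarithmically many analytic charts is also an idea of Yomdin [26]. We use the inverse barrier [10] and the smoothed minimum of [9], and we use negative curvature to obtain M-stationarity, as in [2, 22].

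Section 2 describes the inner solver. Section 3 sets up the problem and its barrier function, and section 4 states the IPPM. Global convergence is proved in section 5, and the upper and lower bounds on the work in section 6.

## 2. A GLOBALLY CONVERGENT PATH-FOLLOWING METHOD

We first describe a procedure $D(\varphi,x,\beta)$ that looks for a point with $|\nabla\varphi|\le\beta$, where $\varphi:\mathbb R^k\to\mathbb R$ and $x$ is the starting point. Norms are Euclidean or operator norms, and arithmetic is exact. Write points of $\mathbb R^k$ as $z=(y,s)$ with $s\in\mathbb R$. When $k=1$, everything concerning $y$ is vacuous. Set
$$\ell=\beta^4,\qquad \eta=\beta^{2k+10},\qquad M=\lceil 6\log_2(1/\eta)\rceil,\qquad N=\lceil\log_2M\rceil+4 .$$
The procedure draws a fresh vector $a$ uniformly from the unit ball of $\mathbb R^{k-1}$ and works with
$$\psi(z)=\varphi(z)+\frac\beta4\Big(\sqrt{1+|z-x|^2}-(a,0)^T(z-x)\Big).$$
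Observe that
$$(1)\qquad \psi\ge\varphi,\qquad \psi(x)=\varphi(x)+\beta/4,\qquad |\nabla\psi-\nabla\varphi|\le\beta/2 .$$

The plan is to move downhill along the curve $\nabla_y\psi=0$. A *trial* from $z=(y,s)$, with direction $\sigma=\pm1$ and length $h$, goes as follows. For $j=0,\dots,M$ let $s_j=s+\sigma j\eta^4/M$. Apply $N$ Newton steps to the equation $\nabla_y\psi(\cdot,s_j)=0$, starting at $y$, and call the result $y_j$. The trial fails if a singular matrix is met or a Newton iterate is farther than $\beta/2$ from $y$. Otherwise let $y'$ be the value at $s+\sigma h$ of the polynomial of degree at most $M$ through the points $(s_j,y_j)$, and put $z'=(y',s+\sigma h)$. The trial succeeds if and only if
$$(2)\qquad |\nabla_y\psi(z')|\le\eta^4,\qquad \sigma\,\partial_s\psi(z')\le0,\qquad \psi(z')\le\psi(z).$$

Starting from $z=x$, the procedure runs as follows.

**Step 1.** If $k>1$, replace $y$ by $D(\psi(\cdot,s),y,\eta^4)$. Choose $\sigma$ with $\sigma\,\partial_s\psi(z)\le0$, and set $h=\ell$.

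**Step 2.** If $|\nabla\psi(z)|\le\beta/2$, return $z$. Otherwise make a trial.

- If it succeeds, replace $z$ by $z'$, double $h$, and repeat Step 2.
- If it fails and $h>\ell$, halve $h$ and repeat Step 2.
- If it fails and $h=\ell$, go to Step 3.

**Step 3.** Replace $z$ by $z-\frac{\beta^2}{4}\nabla\psi(z)/|\nabla\psi(z)|$, and go to Step 1.

An *iteration* is one execution of Step 2, at any depth of the recursion. A *pass* lasts from one execution of Step 1 to the next, or to the return.

For the analysis fix $R\ge1$, and let $Q_i=[-R-i,R+i]^k$ for $i=0,1,2$, in whichever dimension is at hand. Call the input $(\varphi,x,\beta)$ *admissible* if the following hold:

- $0<\beta\le1/2$ and $\varphi$ is twice continuously differentiable;
- $\{\varphi\le\varphi(x)+\beta\}\subset Q_0$;
- on $Q_2$, the quantities $|\nabla\varphi|$, $|\nabla^2\varphi|$ and the Lipschitz constant of $\nabla^2\varphi$ are at most $1/\beta$.

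The same three quantities for $\psi$ are then at most $\Lambda=2/\beta$.

**Lemma 1.** *On an admissible input, all recursive calls are admissible, the current point stays in $Q_0$, and $D$ returns a point $z$ with*
$$|\nabla\varphi(z)|\le\beta,\qquad \varphi(z)\le\varphi(x)+\beta/2 .$$
*Between successive arrivals at Step 3, $\psi$ falls by at least $\beta^3/32$. Apart from its recursive calls, $D$ makes at most $C\beta^{-4}$ passes and $C\beta^{-8}$ iterations, where $C$ depends only on $k$ and $R$.*

*Proof.* We use induction on $k$. Suppose a pass begins with $\psi(z)\le\varphi(x)+\beta/4$, as the first one does. By (1), every point where $\psi\le\psi(z)+\eta^4$ lies in $Q_0$. Since also $\Lambda\le\eta^{-4}$, the recursive call is admissible. It raises $\psi$ by at most $\eta^4/2\le\beta^3/32$, and Step 2 never raises $\psi$. Hence $\psi(z)\le\varphi(x)+\beta/2$ throughout Step 2. Together with (1), this gives $z\in Q_0$ and the claims about the returned point.

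Step 3 lowers $\psi$ by at least
$$\frac{\beta^2}{4}\cdot\frac\beta2-\frac\Lambda2\cdot\frac{\beta^4}{16}=\frac{\beta^3}{16}.$$
So the next pass also begins with $\psi(z)\le\varphi(x)+\beta/4$, and the stated decrease holds. The oscillation of $\psi$ on $Q_0$ is at most $C/\beta$, which bounds the number of passes. Within a pass, each success moves $s$ by at least $\ell$ in a fixed direction. There are therefore at most $2R/\ell$ successes, and the failures outnumber them by at most one. $\square$

Section 6 shows that these crude counts are very pessimistic for subanalytic functions.

## 3. BARRIER FUNCTIONS AND MPECs

We write an MPEC as
$$(3)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad q(x)=0,\quad 0\le G(x)\perp H(x)\ge0,$$
with $x\in\mathbb R^n$. It is a special case of
$$(4)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x):=\min\{u_i(x),v_i(x)\}\le0,\quad i=1,\dots,m.$$
To see this, take the constraints $g_i$, $\pm q_i$, $-G_i$ and $-H_i$, each with $u=v$, together with $\min\{G_i,H_i\}$. We call this the *min form* of (3). The formulation in [23], which uses the inner product of the complementary vectors, is also of the form (4), with $u_i=v_i$ for all $i$. In either case the infeasibility is
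$$\nu(x)=\max\{0,c_1(x),\dots,c_m(x)\}.$$

We consider a family of problems (4), with $n$ and $m$ fixed, indexed by a parameter $p\in\mathcal P$ that we usually suppress. A single problem is a family with one member.

**Assumption 1:** $f$ is bounded below, uniformly in $p$. Adding a constant, we take $f\ge0$.

**Assumption 2:** $\nu(x)\to\infty$ as $|x|\to\infty$, uniformly in $p$.

**Assumption 3:** $f,u_i,v_i$ are twice continuously differentiable in $x$. On each bounded set their values, gradients, Hessians and the Lipschitz constants of their Hessians are bounded uniformly in $p$.

**Assumption 4:** For every cube $Q$, the restrictions of $f,u_i,v_i$ to $Q\times\mathcal P$ are globally subanalytic.

For a single problem, assumptions 1–3 correspond to assumption 1, the first half of assumption 2, and assumption 5 of [23]. Assumption 4 is used only in section 6. It holds if the data are semialgebraic in $(x,p)$, for instance splines of given degree with a given number of variable knots. It also holds if the data are real-analytic in $(x,p)$ and $\mathcal P$ is a compact box.

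A *selection* at $x$ is a choice of $e_i\in\{u_i,v_i\}$ with $e_i(x)=c_i(x)$ for each $i$.

**Definition 1.** *A point $x$ is $\varepsilon$-terminal if, for some selection at $x$, one of the following holds.*

*(I) $\nu(x)>\varepsilon$, and $|\sum\lambda_i\nabla e_i(x)|\le\varepsilon$ for some $\lambda\ge0$ with $\sum\lambda_i=1$ and with $\lambda_i=0$ unless $c_i(x)\ge\nu(x)-\varepsilon$.*

*(F) $\nu(x)\le\varepsilon$, and $|\nabla f(x)+\sum\mu_i\nabla e_i(x)|\le\varepsilon$ for some $\mu\ge0$ with $\mu_i=0$ unless $c_i(x)>0$.*

A point satisfying (I) with $\varepsilon=0$ is an infeasible *first-order point for $\nu$*. When $u_i=v_i$ for all $i$, a separation argument shows that this is the notion used in [23].

**3.1. The barrier function.** For $0<t\le1/2$ put $c_0^t=0$ and
$$c_i^t=\tfrac12\Big(u_i+v_i-\sqrt{(u_i-v_i)^2+t^{12}}\Big)-t,\qquad i=1,\dots,m,$$
so that $c_i-2t\le c_i^t\le c_i-t$. The penalty problem with $\rho=1/t$ is
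$$\min\ f(x)+\rho\zeta\quad\text{s.t.}\quad c_i^t(x)\le\zeta,\quad i=0,\dots,m.$$
We add an inverse barrier and eliminate the scalar $\zeta$:
$$(5)\qquad \Phi_t(x)=f(x)+\min_{\zeta>\max_ic_i^t(x)}\Big\{\frac\zeta t+\sum_{i=0}^m\frac{t^3}{\zeta-c_i^t(x)}\Big\}.$$
In the next two lemmas $Q$ is a cube, assumption 3 is in force, and $C$ depends only on $Q$ and the family.

**Lemma 2.** *On all of $\mathbb R^n$ we have $|t\Phi_t-tf-\nu|\le(m+2)t$. On $Q$, the quantities $|\nabla\Phi_t|$, $|\nabla^2\Phi_t|$ and the Lipschitz constant of $\nabla^2\Phi_t$ are at most $Ct^{-13}$.*

*Proof.* We have $\Phi_t=f+tS(c^t/t^2)$, where $S$ is the semialgebraic function
$$S(w)=\min_{\zeta>\max_i w_i}\Big\{\zeta+\sum_{i=0}^m\frac1{\zeta-w_i}\Big\}.$$
Clearly $\max w_i\le S(w)\le\max w_i+m+2$, and $\nu-2t\le\max_i c_i^t\le\nu$. This proves the first claim.

Put $\omega_i=1/(\zeta-w_i)$. The minimizing $\zeta$ is determined by $\sum\omega_i^2=1$. Implicit differentiation gives
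$$\partial_iS=\omega_i^2,\qquad \nabla^2S=W-\frac{W\mathbf 1\mathbf 1^TW}{\mathbf 1^TW\mathbf 1},\qquad \partial_j\omega_i=\omega_i^2\Big(\delta_{ij}-\frac{W_{jj}}{\mathbf 1^TW\mathbf 1}\Big),$$
where $W=\operatorname{diag}(2\omega_i^3)$. Since $\omega$ is a positive unit vector, the derivatives of $S$ of orders one to three are bounded.

Let $r_i=u_i-v_i$ and $\alpha_i=\frac12\big(1-r_i/\sqrt{r_i^2+t^{12}}\big)$. Then
$$(6)\qquad\begin{aligned}\nabla c_i^t&=\alpha_i\nabla u_i+(1-\alpha_i)\nabla v_i,\\ \nabla^2c_i^t&=\alpha_i\nabla^2u_i+(1-\alpha_i)\nabla^2v_i-4t^{-6}\big(\alpha_i(1-\alpha_i)\big)^{3/2}\nabla r_i\nabla r_i^T .\end{aligned}$$
On $Q$ these are $O(1)$ and $O(t^{-6})$, and the second has Lipschitz constant $O(t^{-12})$. Let $Y=t^{-1}\nabla S(c^t/t^2)$, and let $J$ be the Jacobian of $c^t$. Then
$$(7)\qquad \nabla\Phi_t=\nabla f+\sum Y_i\nabla c_i^t,\qquad \nabla^2\Phi_t=\nabla^2f+t^{-3}J^T(\nabla^2S)J+\sum Y_i\nabla^2c_i^t .$$
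Here $Y=O(t^{-1})$, and $Y$ has Lipschitz constant $O(t^{-3})$. The remaining claims follow. $\square$

**Lemma 3.** *Let $x\in Q$ satisfy $|\nabla\Phi_t(x)|\le t$ and $\nabla^2\Phi_t(x)\succeq-I$. Then there are a selection at $x$ and $\mu\ge0$ such that*

*(a) $|\nabla f(x)+\sum\mu_i\nabla e_i(x)|\le Ct$;*

*(b) $\mu_i>0$ implies $c_i(x)>\max\{0,\nu(x)-2t\}$;*

*(c) if $\nu(x)\ge3t$, then $\sum\mu_i\ge1/t-(m+1)t$.*

*Proof.* Let $\zeta$ be the minimizer in (5). Then $\zeta>\max\{0,\nu-2t\}$, $Y_i=t^3/(\zeta-c_i^t)^2$ and $\sum_{i=0}^mY_i=1/t$. For $i\ge1$ put $\mu_i=Y_i$ if $\zeta-c_i^t<t$, and $\mu_i=0$ otherwise. In the first case $c_i\ge c_i^t+t>\zeta$, which gives (b). In the second case $Y_i\le t$. If $\nu\ge3t$, then $\zeta>t$, so also $Y_0\le t$. This gives (c).

Substitute (6) into the Hessian in (7). The rank-one terms are negative semidefinite, and the sum of all other terms has norm at most $Ct^{-3}$. Since $\nabla^2\Phi_t\succeq-I$, each $i$ satisfies
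$$Y_i\big(\alpha_i(1-\alpha_i)\big)^{3/2}|\nabla r_i|^2\le Ct^3 .$$
Choose $e_i=u_i$ if $r_i(x)\le0$, and $e_i=v_i$ otherwise. Then $|\nabla c_i^t-\nabla e_i|=\vartheta_i|\nabla r_i|$, where $\vartheta_i=\min\{\alpha_i,1-\alpha_i\}\le2\alpha_i(1-\alpha_i)$. Therefore
$$\big(Y_i|\nabla c_i^t-\nabla e_i|\big)^2\le t^{-1}Y_i\vartheta_i^{3/2}|\nabla r_i|^2\le Ct^2 .$$
Replacing $Y_i\nabla c_i^t$ by $\mu_i\nabla e_i$ thus changes the gradient in (7) by $O(t)$. This proves (a). $\square$

## 4. A PATH-FOLLOWING IPPM FOR MPECs

The method starts from $x_0\in\mathbb R^n$ and $t_0\le1/2$. Stage $j=0,1,\dots$ uses $t=t_j$ and $\beta=t^{30}$. It begins at $x=x_j$ and repeats two operations.

1. Replace $x$ by $D(\Phi_t,x,\beta)$.
2. If $\nabla^2\Phi_t(x)\succeq-I$, end the stage with $x_{j+1}=x$ and $t_{j+1}=t_j^2$. Otherwise take a unit eigenvector $d$ for the least eigenvalue, with $\nabla\Phi_t(x)^Td\le0$, and replace $x$ by $x+t^{14}d$.

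We measure work both in iterations of $D$ and in *Newton steps*. A Newton step is one evaluation of the data and their first two derivatives, one solution of the scalar equation for $\zeta$, and one linear solve or eigenvalue computation of order at most $n$. For fixed $n$, every call of $D$ in stage $j$ has $M=O(\log(1/t_j))$. One iteration therefore costs
$$(8)\qquad O\big(\log(1/t_j)\log\log(1/t_j)\big)$$
Newton steps as $t_j\to0$. The $M+1$ Newton runs in a trial are independent of one another.

## 5. GLOBAL CONVERGENCE OF THE PATH-FOLLOWING IPPM

Let $\bar x$ be feasible for (3). An *M-multiplier* at $\bar x$ is a vector $(\lambda^g,\lambda^q,\lambda^G,\lambda^H)$ with three properties:

- $\lambda^g\ge0$;
- $\lambda_i^gg_i(\bar x)=\lambda_i^GG_i(\bar x)=\lambda_i^HH_i(\bar x)=0$ for all $i$;
- for each $i$, either $\lambda_i^G\lambda_i^H=0$ or both factors are positive.

Let $K(x)$ be the set of vectors $\nabla g(x)\lambda^g+\nabla q(x)\lambda^q-\nabla G(x)\lambda^G-\nabla H(x)\lambda^H$ formed with these multipliers. The point $\bar x$ is *M-stationary* if $-\nabla f(\bar x)\in K(\bar x)$. It is *asymptotically M-stationary* if $-\nabla f(\bar x)\in\limsup_{x\to\bar x}K(x)$. The two notions agree when $K$ is outer semicontinuous at $\bar x$, which is the case under MPEC-MFCQ and for affine constraints; see [1, 24].

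**Theorem 1.** *Let assumptions 1–3 hold, and let $X_0$ be bounded. There are $\bar t>0$ and $C_0$ such that the following hold for every problem in the family, every $x_0\in X_0$, every $t_0\le\bar t$ and every outcome of the random draws.*

*(a) Each stage ends. The sequence $x_j$ is bounded, $\nu(x_j)\le\nu(x_0)+C_0t_0$, and $\nu(x_j)$ converges to a limit $\nu^*$.*

*(b) The point $x_{j+1}$ is $\varepsilon$-terminal for every $\varepsilon\ge C_0t_j$.*

*(c) If $\nu^*>0$, every limit point is a first-order point for $\nu$. If $\nu^*=0$, every limit point is feasible, and it is asymptotically M-stationary when (4) is the min form of (3).*

*Proof.* Let $\bar E$ bound $f+\nu$ on $X_0\times\mathcal P$. Choose $R\ge1$ so that $\{\nu\le\bar E+2m+5\}\subset Q_0$ for all $p$. Choose $\bar t\le1/2$ so that $2(m+1)\bar t^2\le1$ and so that the derivative bounds of lemma 2 on $Q_2$ are at most $t^{-14}$ for $t\le\bar t$. Put $E_j=t_jf(x_j)+\nu(x_j)$. By lemma 2,
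$$(9)\qquad \Phi_{t_j}(x)\le\Phi_{t_j}(x_j)+1\quad\Longrightarrow\quad t_jf(x)+\nu(x)\le E_j+(2m+5)t_j .$$

We show by induction that stage $j$ ends and that
$$(10)\qquad E_{j+1}\le E_j+(2m+5)t_j .$$
Since $\sum t_j\le2t_0\le1$, the induction hypothesis and (9) place the level set in (9) inside $Q_0$. So any call of $D$ from a point with $\Phi_t(x)\le\Phi_t(x_j)$ is admissible. Such a call raises $\Phi_t$ by at most $\beta/2$. An eigenvector step lowers $\Phi_t$ by at least
$$\tfrac12t^{28}-\tfrac16t^{-14}t^{42}=\tfrac13t^{28}\ge\beta .$$
Hence all calls in the stage are admissible, and
$$(11)\qquad \text{the values of }\Phi_t\text{ at successive outputs of }D\text{ fall by at least }\beta/2 .$$
The stage therefore ends, and $\Phi_t(x_{j+1})\le\Phi_t(x_j)+\beta/2$. As $f\ge0$ and $t_{j+1}\le t_j$, (9) gives (10).

By (10), the nonnegative sequence $E_j$ converges and is at most $\nu(x_0)+(\bar E+4m+10)t_0$. Since $x_j\in Q_0$, we have $t_jf(x_j)\to0$. This proves (a).

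Lemma 3 applies at $x_{j+1}$ with $t=t_j$. If $\nu\le\varepsilon$, it gives (F) once $C_0$ is large enough. If $\nu>\varepsilon\ge3t$, then $\sum\mu_i\ge1/(2t)$. The vector $\lambda=\mu/\sum\mu_i$ then has the support required in (I), and
$$\Big|\sum\lambda_i\nabla e_i\Big|\le2t(|\nabla f|+Ct)\le C_0t$$
for a suitable $C_0$. This proves (b).

For (c), take a subsequence of the $x_{j+1}$ that converges to $\bar x$ and along which the selection is constant. If $\nu^*>0$, then (I) eventually holds with $\varepsilon=C_0t_j$. Passing to a further subsequence on which $\lambda$ converges gives (I) at $\bar x$ with $\varepsilon=0$.

Now let $\nu^*=0$, so that $\bar x$ is feasible, and consider the min form. Collect the terms of $\sum\mu_i\nabla e_i$ into multipliers $\lambda^g,\lambda^q,\lambda^G,\lambda^H$. By lemma 3(b), only strictly violated constraints contribute. If $\min\{G_i,H_i\}$ contributes, then $-G_i$ and $-H_i$ do not, so $\lambda_i^G\lambda_i^H=0$. Otherwise $\lambda_i^G,\lambda_i^H\ge0$.

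If $G_i(\bar x)>0$, then eventually $G_i>\max\{0,H_i\}$, so $\lambda_i^G=0$. The same argument applies to $H_i$, and inactive $g_i$ eventually have zero multipliers. We thus have M-multipliers at $\bar x$, and lemma 3(a) completes the proof. $\square$

## 6. WORST-CASE COMPLEXITY OF THE PATH-FOLLOWING IPPM

We want to show that a call of $D$ makes, on average, a bounded number of passes, each of logarithmic length. We abbreviate "globally subanalytic" to *definable* and use the following standard facts [8].

- Sets and functions described by first-order formulas in definable data are definable.
- Definable choice and cell decomposition hold.
- For a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, and on each interval the function is $C^1$ and monotone.

We also use the preparation theorem of Parusiński and Lion–Rolin [16, 19], which states the following. Let $F(p,s)$ be a definable function, with $s\in\mathbb R$. Its domain splits into finitely many definable cells whose fibers over $p$ are points or open intervals. On each cell of the second kind,
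$$(12)\qquad F(p,s)=b(p)\,|s-c(p)|^r\,U(w(p,s)).$$
Here $r$ is rational and $c(p)$ lies outside the fiber. The map $w$ is bounded and has components $w_i=b_i(p)|s-c(p)|^{r_i}$ with $r_i$ rational. The function $U$ is analytic and nowhere zero on a neighborhood of the closure of the image of $w$.

**Lemma 4.** *Let $\varphi_p$ be a definable family of $C^1$ functions on a cube $Q$. There is a constant $A$ such that, for all $p$ and all $\delta>0$, the set*
$$V=\{\varphi_p(x):x\in Q,\ |\nabla\varphi_p(x)|\le\delta\}$$
*is covered by at most $A$ intervals of length $A\delta$.*

*Proof.* For $v\in V$ choose, definably in $(p,\delta,v)$, a point $x(v)\in Q$ with $\varphi_p(x(v))=v$ and $|\nabla\varphi_p(x(v))|\le\delta$. Split $V$ into a uniformly bounded number of points and intervals on which each coordinate of $x(v)$ is $C^1$ and monotone. On such an interval $1=\nabla\varphi_p^Tx'\le\delta\sum_i|x_i'|$. Integrating shows that its length is at most $\delta$ times the sum of the side lengths of $Q$. $\square$

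**Lemma 5.** *Let $\Gamma_p\subset Q_1$ be a definable family of sets, each having only finitely many points $(y,s)$ for any given $s$. There are constants $A$ and $\kappa\in(0,1/4]$ with the following property. For each $p$ there is a set $Z\subset[-R-1,R+1]$ of at most $A$ points, including both endpoints, such that whenever $(y,s)\in\Gamma_p$ and $s\notin Z$, there is a holomorphic map $\gamma$ on the disc*
$$\{\xi\in\mathbb C:\ |\xi-s|<4\kappa\operatorname{dist}(s,Z)\}$$
*with $|\gamma|\le A$, $\gamma(s)=y$, and $(\gamma(\xi),\xi)\in\Gamma_p$ for real $\xi$.*

*Proof.* By cell decomposition, the family is a finite union of graphs of definable maps $y=\gamma(p,s)$ over cells. Apply (12) to each coordinate of each map. For a given $p$, let $Z$ consist of $\pm(R+1)$ and the endpoints of the fibers of all the cells involved. The size of $Z$ is bounded independently of $p$.

Let $(y,s)\in\Gamma_p$ with $s\notin Z$, and let $F$ be a coordinate of a graph through this point. Each fiber containing $s$ contains the open interval of radius $\operatorname{dist}(s,Z)$ about $s$. In particular $|s-c(p)|\ge\operatorname{dist}(s,Z)$. On the disc, $\omega=(\xi-c(p))/(s-c(p))$ therefore satisfies $|\omega-1|<4\kappa$. Extend $F$ by
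$$F(p,\xi)=F(p,s)\,\omega^r\,\frac{U\big((w_i(p,s)\,\omega^{r_i})_i\big)}{U(w(p,s))}.$$
The function $U$ has a bounded holomorphic extension to a complex neighborhood of the compact closure of the image of $w$, and $|U|$ is bounded below on that closure. Also $|F(p,s)|\le R+1$. For $\kappa$ small enough, the extension of $F$ is thus holomorphic and uniformly bounded. There are finitely many cells, so one choice of $\kappa$ and $A$ serves for all. $\square$

We now fix a definable family of functions on $Q_2\subset\mathbb R^k$. We consider admissible calls $D(\varphi,x,\beta)$ in which the restriction of $\varphi$ to $Q_2$ belongs to this family. Constants may depend on the family and on $R$, but not on the call.

Let $B$ be the set of $s\in[-R-1,R+1]$ for which there is $y\in Q_1$ such that $|\nabla_y\psi(y,s)|\le\eta^2$ and $\nabla^2_{yy}\psi(y,s)$ has an eigenvalue in $[-\eta,\eta]$. For $k=1$ the set $B$ is empty. We write $|B|$ for its measure.

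**Lemma 6.** *The probability that $|B|>\ell$ is at most $C\beta^8$.*

*Proof.* Let $k>1$ and fix $s$. Write $\nabla_y\psi(y,s)=T(y)-\beta a/4$, where $T$ does not depend on $a$. Divide $Q_1\subset\mathbb R^{k-1}$ into at most $C\eta^{1-k}$ cubes of diameter at most $\eta$.

Suppose one of these cubes contains a point at which the symmetric matrix $T'$ has an eigenvalue in $[-\eta,\eta]$. By Taylor's theorem, the $\eta^2$-neighborhood of the image of this cube under $T$ lies in a ball of radius $2\Lambda\eta$. It also lies in a slab of half-width $3\Lambda\eta^2$ normal to the eigenvector. Its volume is therefore at most $C\Lambda^{k-1}\eta^k$.

If $s\in B$, then $\beta a/4$ lies in one of these neighborhoods. Hence
$$\Pr(s\in B)\le C\Lambda^{k-1}\eta/\beta^{k-1}\le C\beta^{12}.$$
By Fubini's theorem $\mathbb E|B|\le C\beta^{12}$, and Markov's inequality gives the result. $\square$

For $\sigma=\pm1$ define
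$$\Gamma^\sigma=\{(y,s)\in Q_1:\ s\notin B,\ \nabla_y\psi(y,s)=0,\ \sigma\,\partial_s\psi(y,s)<-\beta/4\}.$$
These sets and $B$ form definable families, whose parameters are those of $\varphi$ together with $x,a,\beta$. For $s\notin B$, the zeros of $\nabla_y\psi(\cdot,s)$ in $Q_1$ are nondegenerate, so they are finite in number. Thus lemma 5 applies.

Let $Z$ be the union of the two sets it provides and the endpoints of the components of $B$. The size of $Z$ is uniformly bounded, and enlarging $Z$ preserves the conclusion of lemma 5. Put $d(s)=\operatorname{dist}(s,Z)$. The procedure does not know $Z$.

**Lemma 7.** *There is $\beta_0>0$ such that, if $\beta\le\beta_0$ and $|B|\le\ell$, every trial made in Step 2 with $h\le\kappa\,d(s)$ succeeds.*

*Proof.* All estimates below hold for small $\beta$, because $\eta\le\beta^{12}$ and $\Lambda=2/\beta$.

At a trial we have $z=(y,s)\in Q_0$, $|\nabla_y\psi(z)|\le\eta^4$, $\sigma\,\partial_s\psi(z)\le0$ and $|\nabla\psi(z)|>\beta/2$. Hence $\sigma\,\partial_s\psi(z)\le-\beta/3$. Every point of $B$ is within $\ell$ of $Z$, while $d(s)\ge4h\ge4\ell$. So $s\notin B$, and the matrix $\mathcal H=\nabla^2_{yy}\psi(z)$ satisfies $|\mathcal H^{-1}|\le1/\eta$.

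The map $w\mapsto w-\mathcal H^{-1}\nabla_y\psi(w,s)$ moves $y$ by at most $\eta^3$. On the ball of radius $2\eta^3$ about $y$ it has Lipschitz constant at most $2\Lambda\eta^2\le1/2$. It therefore has a fixed point $\hat y$ in this ball. Since $2\Lambda\eta^3<\beta/12$, we get $(\hat y,s)\in\Gamma^\sigma$. Let $\gamma$ be the map of lemma 5 through this point. Its disc has radius at least $4h$, so Cauchy's estimate gives
$$(13)\qquad |\gamma^{(i)}(\xi)|/i!\le A(2h)^{-i}\qquad\text{for }|\xi-s|\le h .$$

Consider the Newton runs. The nodes $s_j$ lie between $s$ and $s+\sigma h$, and by (13)
$$|y-\gamma(s_j)|\le2\eta^3+A\eta^4/(2\ell)\le3\eta^3 .$$
Since $s_j\notin B$, the inverse of $\nabla^2_{yy}\psi$ at $(\gamma(s_j),s_j)$ has norm at most $1/\eta$. A Newton step is thus defined at any error $\delta\le3\eta^3$, and it reduces this error to at most $\Lambda\delta^2/\eta\le\delta^2/\eta^2$. The iterates stay within $6\eta^3$ of $y$, and
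$$|y_j-\gamma(s_j)|\le\eta^2(3\eta)^{2^N}\le\eta^{2^{N-1}}\le\eta^{8M}.$$

Consider next the extrapolation. By (13) and the Hermite–Genocchi formula, interpolating the exact values $\gamma(s_j)$ gives an error of at most $A2^{-M-1}\le A\eta^6$ at $s+\sigma h$. At that point, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{j=0}^M\frac{(hM/\eta^4)^M}{j!\,(M-j)!}=\frac{(2hM/\eta^4)^M}{M!}\le\Big(\frac{6h}{\eta^4}\Big)^M\le\eta^{-5M},$$
where we used $h\le2R+2$. Consequently
$$|y'-\gamma(s+\sigma h)|\le A\eta^6+\eta^{3M}\le\eta^5 .$$

It remains to check (2). The graph of $\gamma$ lies in $\Gamma^\sigma$, so $|\nabla_y\psi(z')|\le\Lambda\eta^5\le\eta^4$ and $\sigma\,\partial_s\psi(z')\le-\beta/4+\Lambda\eta^5\le0$. Along the graph, the derivative of $\psi(\gamma(\xi),\xi)$ equals $\partial_s\psi$. Hence
$$\psi(z')\le\psi(z)+\Lambda(2\eta^3+\eta^5)-\beta\ell/4\le\psi(z).\qquad\square$$

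A longer trial may also succeed, and it may land on a different curve. The next proof allows for this, since $Z$ is common to all the curves.

**Lemma 8.** *The expected number of iterations of the call, including those of its recursive calls, is at most $C\log(1/\beta)$.*

*Proof.* Suppose first that $\beta\le\beta_0$ and $|B|\le\ell$.

We begin with the length of a pass. As long as $h<\kappa d(s)/2$, trials succeed and $h$ doubles. This initial run has $O(\log(1/\beta))$ trials. Once $h\ge\kappa d(s)/2$, the inequality persists for the rest of the pass. Indeed, a failure requires $h>\kappa d(s)$ by lemma 7, and a success doubles $h$ while increasing $d(s)$ by at most $h$.

Every later success therefore moves $s$ in the direction $\sigma$ by at least $\max\{\ell,\kappa d(s)/2\}$. Consider an interval between consecutive points of $Z$. In its first half, a success multiplies the distance from the rear endpoint by at least $1+\kappa/2$, and after one success this distance is at least $\ell$. In its second half, a success multiplies the distance to the front endpoint by at most $1-\kappa/2$ or leaves the interval. It must leave once that distance is below $\ell$. Each interval thus accounts for $O(\log(1/\beta))$ successes. The number of intervals is bounded, and failures outnumber successes by at most one. So a pass has $O(\log(1/\beta))$ iterations of its own.

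We next count the passes. On arrival at Step 3, a trial with $h=\ell$ has failed. By lemma 7, $|s-\bar s|<\ell/\kappa$ for some $\bar s\in Z$. Hence
$$|\nabla_y\psi(y,\bar s)|\le\eta^4+\Lambda\ell/\kappa\le C\beta^3,\qquad |\psi(y,s)-\psi(y,\bar s)|\le C\beta^3 .$$
Apply lemma 4 to the definable family of slices $\psi(\cdot,\bar s)$; when $k=1$ each slice is a single number. It follows that the values of $\psi$ on arrival at Step 3 lie in a bounded number of intervals of length $C\beta^3$. By lemma 1 these values are at least $\beta^3/32$ apart. So the number of passes is bounded.

If $\beta\le\beta_0$, lemmas 1 and 6 show that the event $|B|>\ell$ contributes $O(1)$ to the expected numbers of passes and iterations. If $\beta>\beta_0$, the bounds of lemma 1 are themselves constants. In all cases the call makes, in expectation, $O(1)$ passes and $O(\log(1/\beta))$ iterations of its own.

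We finish by induction on $k$. The recursive calls are admissible, and their functions belong to a fixed definable family in dimension $k-1$. They use fresh random vectors. Conditional on the past, each therefore has expected cost at most $C\log(1/\eta^4)=O(\log(1/\beta))$. There is one such call per pass, and whether a pass occurs is decided before its call begins. Their total expected cost is thus at most this bound times the expected number of passes. $\square$

The main result now follows.

**Theorem 2.** *Let assumptions 1–4 hold, and let $X_0$ and $\bar t$ be as in theorem 1. There is a constant $C$ such that, for every problem in the family, every $x_0\in X_0$ and every $t_0\le\bar t$, stage $j$ takes at most $C\log(1/t_j)$ iterations in expectation.*

*Consequently, with either a fixed $t_0\le\bar t$ or the choice $t_0=\varepsilon^2$, the IPPM reaches an $\varepsilon$-terminal point after an expected*
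$$O(\log(1/\varepsilon))\ \text{iterations}\qquad\text{and}\qquad O\big(\log^2(1/\varepsilon)\log\log(1/\varepsilon)\big)\ \text{Newton steps}$$
*as $\varepsilon\to0$. The implied constants do not depend on the member of the family or on $x_0\in X_0$.*

*Proof.* The functions $\Phi_t$ on $Q_2$ form a definable family with parameters $(p,t)$. In a stage, each output of $D$ lies in $Q_0$ and satisfies $|\nabla\Phi_t|\le\beta$. By lemma 4, the values of $\Phi_t$ at these outputs lie in a bounded number of intervals of length $O(\beta)$. By (11), a stage therefore calls $D$ a bounded number of times. Lemma 8 with $\beta=t_j^{30}$ gives the first claim.

Let $j^*$ be the first index with $C_0t_{j^*}\le\varepsilon$. By theorem 1, $x_{j^*+1}$ is $\varepsilon$-terminal. Either $j^*=0$ or $t_{j^*}>(\varepsilon/C_0)^2$. Hence
$$\sum_{j\le j^*}\log(1/t_j)\le2\log(1/t_{j^*})=O(\log(1/\varepsilon)).$$
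The count of Newton steps follows from (8). $\square$

With $t_0=\varepsilon^2$ the method needs no information about the family.

We finally show that the iteration bound cannot be improved in general. Say that a *probe* reveals all the problem functions on a closed ball of radius $\varepsilon$. A probe is at least as informative as an evaluation of any number of derivatives at a point. With $t_0=\varepsilon^2$, an iteration of our method needs at most two probes, one at $z$ and one at $z'$.

**Theorem 3.** *There are a semialgebraic family of problems (4) satisfying assumptions 1–4 and a constant $c>0$ with the following property. For small $\varepsilon$, any method, randomized or not, that learns the problem through probes and always returns an $\varepsilon$-terminal point uses at least $c\log(1/\varepsilon)$ probes in expectation on some member of the family.*

*Proof.* Let $\chi:\mathbb R\to[-1,1]$ be a $C^3$ piecewise polynomial that equals $-1$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take $n=1$ and $f=0$. For $0<w\le1$ and $0\le b\le1-w$, impose the constraints
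$$x\le0,\qquad -x\le0,\qquad 3+2w^3x\,\chi\big((x-b)/w\big)\le0 .$$
On bounded sets, the first three derivatives of these functions are bounded uniformly in $(b,w)$. Also $\nu\ge|x|$. So assumptions 1–4 hold.

Let $\varepsilon\le1/8$ and $w=\varepsilon^{1/3}$. Then $\nu\ge3-2\varepsilon$ everywhere, so (F) never holds. To the right of the window $[b,b+w]$, the constraints within $\varepsilon$ of $\nu$ have derivative $1$ or $2\varepsilon$. To its left they have derivative $-1$ or $-2\varepsilon$. Every $\varepsilon$-terminal point therefore lies in the window.

Let $b$ range over the multiples of $4w$ in $[0,1-w]$. This gives $L\ge1/(8w)$ problems with disjoint windows. A probe meets at most one of these windows. It thus has at most three possible answers, according to whether the true window lies to its left, lies to its right, or meets it.

Suppose the expected number of probes is at most $T$ on each problem. By Markov's inequality and averaging, some fixed outcome of the random draws solves at least $L/2$ of the problems within $2T$ probes. A ternary decision tree of that depth has at most $3^{2T}$ leaves. Hence $3^{2T}\ge\varepsilon^{-1/3}/16$. $\square$

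## 7. CONCLUSION

We have shown that the global convergence result of [23] holds for a modified IPPM without any nondegeneracy assumption. On subanalytic families satisfying assumptions 1–4, it holds with a uniform logarithmic bound on the expected number of iterations. As in [23], the hypotheses concern the problem, and boundedness of the iterates is proved.

The result has several limits. The bound concerns the residuals of definition 1, and we do not claim convergence of the whole sequence or B-stationarity of its limit points. The method is theoretical: it uses exact arithmetic and very small tolerances. The constant in theorem 2 is not explicit, and our estimate of it grows at least exponentially with $n$. Finally, theorems 2 and 3 match when work is counted in iterations or probes. When it is counted in Newton steps, they leave a gap of a factor $\log(1/\varepsilon)\log\log(1/\varepsilon)$, which we have not closed.

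## REFERENCES

[1] Andreani, R., G. Haeser, L. D. Secchin and P. J. S. Silva. "New Sequential Optimality Conditions for Mathematical Programs with Complementarity Constraints and Algorithmic Consequences." *SIAM Journal on Optimization* 29, 2019.

[2] Anitescu, M., P. Tseng and S. J. Wright. "Elastic-Mode Algorithms for Mathematical Programs with Equilibrium Constraints: Global Convergence and Stationarity Properties." *Mathematical Programming* 110, 2007.

[3] Basu, S. and A. Mohammad-Nezhad. "On the Convergence of Critical Points on Real Algebraic Sets and Applications to Optimization." arXiv:2506.20565.

[4] Canny, J. *The Complexity of Robot Motion Planning*. MIT Press, 1988.

[5] Carmon, Y., J. C. Duchi, O. Hinder and A. Sidford. "Lower Bounds for Finding Stationary Points I." *Mathematical Programming* 184, 2020.

[6] Chow, S.-N., J. Mallet-Paret and J. A. Yorke. "Finding Zeroes of Maps: Homotopy Methods That Are Constructive with Probability One." *Mathematics of Computation* 32, 1978.

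[7] Daskalakis, C., N. Golowich, S. Skoulakis and M. Zampetakis. "STay-ON-the-Ridge: Guaranteed Convergence to Local Minimax Equilibrium in Nonconvex-Nonconcave Games." *Conference on Learning Theory*, 2023.

[8] van den Dries, L. and C. Miller. "Geometric Categories and o-Minimal Structures." *Duke Mathematical Journal* 84, 1996.

[9] Facchinei, F., H. Jiang and L. Qi. "A Smoothing Method for Mathematical Programs with Equilibrium Constraints." *Mathematical Programming* 85, 1999.

[10] Fiacco, A. V. and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[11] Hinder, O. and Y. Ye. "Worst-Case Iteration Bounds for Log Barrier Methods on Problems with Nonconvex Constraints." *Mathematics of Operations Research* 49, 2024.

[12] Jia, X., C. Kanzow, P. Mehlitz and G. Wachsmuth. "An Augmented Lagrangian Method for Optimization Problems with Structured Geometric Constraints." *Mathematical Programming* 199, 2023.

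[13] Karapetyants, M., V. Kolmogorov and J. Zapata. "A Superlinear Arclength Endgame for Corank-One Singular Polynomial Systems." arXiv:2607.06329.

[14] Kurdyka, K. "On Gradients of Functions Definable in o-Minimal Structures." *Annales de l'Institut Fourier* 48, 1998.

[15] Leyffer, S., G. López-Calva and J. Nocedal. "Interior Methods for Mathematical Programs with Complementarity Constraints." *SIAM Journal on Optimization* 17, 2006.

[16] Lion, J.-M. and J.-P. Rolin. "Théorème de préparation pour les fonctions logarithmico-exponentielles." *Annales de l'Institut Fourier* 47, 1997.

[17] Morgan, A. P., A. J. Sommese and C. W. Wampler. "A Power Series Method for Computing Singular Solutions to Nonlinear Analytic Systems." *Numerische Mathematik* 63, 1992.

[18] Nurkanović, A. and S. Leyffer. "A Globally Convergent Method for Computing B-stationary Points of Mathematical Programs with Equilibrium Constraints." arXiv:2501.13835.

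[19] Parusiński, A. "Lipschitz Stratification of Subanalytic Sets." *Annales Scientifiques de l'École Normale Supérieure* 27, 1994.

[20] Qian, Y. and S. Pan. "A Superlinear Convergence Framework for Kurdyka-Łojasiewicz Optimization." arXiv:2210.12449.

[21] Renegar, J. "On the Computational Complexity of Approximating Solutions for Real Algebraic Formulae." *SIAM Journal on Computing* 21, 1992.

[22] Scholtes, S. "Convergence Properties of a Regularization Scheme for Mathematical Programs with Complementarity Constraints." *SIAM Journal on Optimization* 11, 2001.

[23] Sen, A. and D. F. Shanno. "Convergence Analysis of an Interior-Point Method for Mathematical Programs with Equilibrium Constraints." Manuscript, February 2006.

[24] Wang, J., A. Themelis and P. Patrinos. "A Smoothed Augmented Lagrangian Method for Mathematical Programs with Vertical Complementarity Constraints." arXiv:2610.18048.

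[25] Yomdin, Y. "The Geometry of Critical and Near-Critical Values of Differentiable Mappings." *Mathematische Annalen* 264, 1983.

[26] Yomdin, Y. "Analytic Reparametrization of Semi-Algebraic Sets." *Journal of Complexity* 24, 2008.
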